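\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ER}{Erd\H{o}s--R\'enyi }
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\operatorname{Prob}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\oP}{o_{\mathrm P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{The peak of the trace of the Laplacian pseudoinverse\\ along the \ER process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trace of the pseudoinverse of the Laplacian of a connected graph is its Kirchhoff index per node. On any graph, it is the total variance of minimum-norm least squares for synchronization with independent noise of unit variance. If edges are added to $n$ isolated nodes in uniformly random order, this trace starts at $0$ and ends just below $1$. We ask how high it climbs in between, and when. We show that its maximum is $\frac16 n\log n$ plus a fluctuation of order $n$, for which we obtain a limit law, and that the maximum is reached after $n/2+\OP(n^{2/3})$ edges. We also describe both sides of the peak. At mean degree $1\pm\eps$, with $\eps\to0$ and $\eps^3n\to\infty$, the trace per node is $\frac12\log(1/\eps)-\frac12+\oP(1)$ before the phase transition, and is larger by a constant $J\in(3,4)$ after it. This constant is twice the mean resistance of a Yule tree.

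\vspace{3mm}\noindent
Keywords: Kirchhoff index, pseudoinverse of graph Laplacian, random graph process, critical window, effective resistance, synchronization, double descent.
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph on $n$ nodes, connected or not, with Laplacian $\bfL$. Place a unit resistor on each edge and write $R(u,v)$ for the effective resistance between $u$ and $v$. The formula of Klein and Randi\'c~\cite{KR}, applied to each connected component $\cC$, gives
\begin{equation}\label{eq:T}
T(G)\triangleq\operatorname{trace}(\bfL^\dagger)=\sum_{\cC}\frac1{2|\cC|}\sum_{u,v\in\cC}R(u,v).
\end{equation}
When $G$ is connected, $nT(G)$ is its Kirchhoff index.

Boumal and Cheng~\cite{BC} proved that $pT$ concentrates around $1$ for an \ER graph with edge probability $p\gg\log^6n/n$. To dispose of the rare disconnected realizations, they observed that $T\le(n^2-1)/6$ for every graph. Since $T$ is always finite, it can be followed through the whole random graph process, from the empty graph, where it is $0$, to the complete graph, where it is $1-1/n$. In this work, we determine how large it gets along the way, and at what moment.

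The question has a direct meaning for synchronization. Suppose that each edge $ij$ provides a measurement of $x_i-x_j$, for an unknown $x\in\mathbb R^n$, with independent centered noise of variance $\sigma^2$. The minimum-norm least-squares estimator has covariance $\sigma^2\bfL^\dagger$, and its mean is $x$ recentered on each component. Thus $\sigma^2T(G)$ is its total variance. A new measurement either reduces the variance within a component, or makes one more direction identifiable and brings in the noise along that direction. We are asking for the worst moment at which to stop acquiring random measurements.

Several parts of the curve have been studied. In the Rouse model of gelation, $T/n$ is proportional to the shear viscosity. Broderix, L\"owe, M\"uller and Zippelius~\cite{BLMZ} computed its limiting mean at fixed mean degree $c<1$, and found that it diverges logarithmically as $c\uparrow1$. This is the closest earlier result, and the formula for $c<1$ in Theorem~\ref{thm:profile} is theirs. At fixed $c>1$, Grimmett and Kesten~\cite{GK} expressed the limiting resistance between two given nodes through branching processes. Sylvester~\cite{Syl} proved concentration of the Kirchhoff index for sparse connected graphs. Recently, Koval, Peres and Trapman~\cite{KPT} proved $O(n)$ bounds on a degree-weighted analogue of $T$ for the giant component, including the slightly supercritical one. To our knowledge, the height of the peak, its location, its fluctuations and the constant $J$ have not been determined before.

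\section{Contribution}

Give each pair of nodes an independent arrival time, uniform on $[0,n]$. Let $G_n(c)$ consist of the pairs that have arrived by time $c$. This is an \ER graph with $p=c/n$. Our object of study is the process
\[
T_n(c)\triangleq T(G_n(c)),\qquad 0\le c\le n.
\]
It moves in both directions.

\begin{lemma}\label{lem:edge}
An edge added between two components increases $T$. An edge added within a component does not increase $T$.
\end{lemma}

The height of the peak can be guessed from the trees. Let $\tau_k$ be the mean of $T$ over the labelled trees on $k$ nodes, and let $Y_K(c)$ be the contribution to $T_n(c)$ of the tree components with at most $K$ nodes. For $c\neq1$, let $c^*\in(0,1)$ solve $c^*e^{-c^*}=ce^{-c}$, so that $c^*=c$ if $c<1$. Define
\[
\alpha_k=\frac{k^{k-2}e^{-k}}{k!}\,\tau_k,\qquad
\varphi_K(c)=\frac1c\sum_{k\le K}\alpha_k(ce^{1-c})^k,\qquad
\varphi(c)=\frac1{2c}\Big(\log\frac1{1-c^*}-c^*\Big),
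\]
and $b=\frac14(\gamma-\log2)-\frac12$, with $\gamma$ Euler's constant.

\begin{lemma}\label{lem:trees}
We have $\alpha_k=\frac1{4k}+O(k^{-3/2})$ and $\sum_{k\le K}\alpha_k=\frac14\log K+b+o(1)$. For $c\ne1$, $\varphi_K(c)\to\varphi(c)$ as $K\to\infty$. For $c$ in a compact subset of $(0,\infty)$, there are $C,\eta_0>0$ such that
\[
\E\big(Y_K(c)/n-\varphi_K(c)\big)^2\le C\eta\qquad\text{whenever}\quad
\eta\triangleq\frac{K^{3/2}+|c-1|K^2}{n}\le\eta_0 .
\]
\end{lemma}

At $c=1$, all scales up to $K=n^{2/3}$ contribute equally, which suggests the value $\frac14n\log n^{2/3}=\frac16n\log n$. The main difficulty is to exclude higher values at all other times simultaneously, in particular while the giant component forms.

\begin{lemma}\label{lem:uniform}
\begin{enumerate}
\item[(a)] Let $\eps=\eps_n\in(0,1)$ stay away from $1$, with $\eps^3n\to\infty$. Then both $T_n(1-\eps)/n$ and $\max_{c\le1-\eps}T_n(c)/n$ equal $\varphi(1-\eps)+\oP(1)$.
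\item[(b)] There are absolute constants $a,C>0$ such that, for $0<\eps\le1/4$ and $x\ge1$,
\[
\Pr\Big[\max_{1+\eps\le c\le1+2\eps}\frac{T_n(c)}n>\frac12\log\frac1\eps+Cx\Big]\le Ce^{-ax}+\frac C{\eps^3n}.
\]
\item[(c)] For fixed $\eps>0$, $\max_{c\ge1+\eps}T_n(c)=\OP(n)$.
\end{enumerate}
\end{lemma}

For $c>1$, let $\theta=\theta(c)$ be the survival probability of a Galton--Watson tree with Poisson($c$) offspring. Let $R_c$ be the resistance from the root to infinity, conditionally on survival. Let $R_{\mathrm Y}$ be the corresponding resistance of the Yule tree, which starts with one branch and in which each branch splits in two after an independent exponential length of mean $1$. Set $J\triangleq2\,\E R_{\mathrm Y}$.

\begin{theorem}[Profile]\label{thm:profile}
For fixed $c\in(0,\infty)\setminus\{1\}$,
\[
T_n(c)/n=\varphi(c)+\mathbf 1_{\{c>1\}}\,\theta\,\E R_c+\oP(1).
\]
If $c=c_n\to1$ and $n^{1/3}|c-1|\to\infty$, then
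\[
\frac{T_n(c)}n=\frac12\log\frac1{|c-1|}-\frac12+\mathbf 1_{\{c>1\}}\,J+\oP(1).
\]
The terms with an indicator are the contribution of the largest component. Moreover, $3<J<4$.
\end{theorem}

In the critical window, $T_n/n$ has fluctuations of order one. Define
\[
Z_n(\lambda)\triangleq\frac{T_n(1+\lambda n^{-1/3})}n-\frac16\log n .
\]
With edges of length $n^{-1/3}$ and nodes of mass $n^{-2/3}$, the components of $G_n(1+\lambda n^{-1/3})$ converge to a collection $\mathcal G_\lambda$ of compact measured metric spaces~\cite{ABG}, jointly in $\lambda$~\cite{Ros}. Each such space $(X,\mu)$ is a finite metric graph with real trees attached. Taking length as resistance, we set $T(X)=\frac1{2\mu(X)}\iint R\,d\mu\,d\mu$, as in~\eqref{eq:T}.

\begin{theorem}[Window]\label{thm:window}
For each $\lambda\in\mathbb R$, the limit
\[
Z(\lambda)\triangleq b+\lim_{\delta\downarrow0}\Big(\sum_{X\in\mathcal G_\lambda:\ \mu(X)>\delta}T(X)-\frac14\log\frac1\delta\Big)
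\]
exists in probability. The finite-dimensional distributions of $Z_n$ converge to those of $Z$.
\end{theorem}

We can now answer the question of the introduction.

\begin{theorem}[Peak]\label{thm:peak}
The random variable $Z^*\triangleq\sup_{\lambda\in\mathbb Q}Z(\lambda)$ is almost surely finite, and
\[
\frac1n\max_{0\le c\le n}T_n(c)-\frac16\log n\ \longrightarrow\ Z^*\qquad\text{in distribution.}
\]
All maximizers satisfy $c=1+\OP(n^{-1/3})$, so the peak occurs at $n/2+\OP(n^{2/3})$ edges. Furthermore, $\Pr[Z^*>x]>0$ for every $x$. In particular, $Z^*$ is not constant.
\end{theorem}

We do not have closed forms for $J$ or for the law of $Z^*$. Here are two consequences of Theorem~\ref{thm:profile}.

\begin{example}[the two sides of the peak]
For fixed $0<s<1/3$,
\[
T_n(1-n^{-s})/n=\tfrac s2\log n-\tfrac12+\oP(1),\qquad
T_n(1+n^{-s})/n=\tfrac s2\log n-\tfrac12+J+\oP(1).
\]
\end{example}

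\begin{example}[the young giant]
If $c=1+\eps$ with $\eps\downarrow0$ and $\eps^3n\to\infty$, the largest component has $(2+\oP(1))\eps n$ nodes. Its Kirchhoff index is therefore $(2J+\oP(1))\,\eps n^2$.
\end{example}

For synchronization with bounded states $x_i$, the squared bias is $O(n)$ at all times. The worst mean squared error per node along the process is then $\frac{\sigma^2}6\log n+\OP(1)$. This is an instance of double descent. For isotropic Gaussian designs, the peak occurs when there are as many measurements as unknowns, and the limiting risk has a pole there~\cite{HMRT}. For random pairwise differences, the peak occurs at half that number of measurements and is only logarithmic.

The following sections prove the three lemmas and the three theorems, in this order.

\paragraph{Further notation and standard facts}
The letters $a$ and $C$ denote positive constants that may change from line to line, and $n$ is large. We write $(n)_k=n(n-1)\cdots(n-k+1)$. The surplus of a graph is its number of edges, minus its number of nodes, plus its number of components. We use the principles of Thomson and Rayleigh and Foster's theorem~\cite{LP}, together with the following facts.
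\begin{enumerate}
\item[(F1)] Consider a branching process with Poisson($c$) or Bin($n,c/n$) offspring, with $c$ in a compact subset of $(0,\infty)$. Its total size equals $k$ with probability at most $Ck^{-3/2}e^{-a(c-1)^2k}$. If $c\le1+2\eps$, it reaches generation $\lceil1/\eps\rceil$ with probability at most $C\eps$.
\item[(F2)] Fix $\lambda$. In $G_n(1+\lambda n^{-1/3})$, we have $\sum|\cC|^2=\OP(n^{4/3})$~\cite{Ald}. The largest surplus $s$ of a component is $\OP(1)$~\cite{LPW}, and the largest diameter $d$ of a component is $\OP(n^{1/3})$~\cite{ABG}. A path uses at most $s$ edges outside a breadth-first spanning tree. Hence the length $\ell_n(\lambda)$ of the longest path is at most $(s+1)(2d+1)=\OP(n^{1/3})$.
\item[(F3)] If $c=1+\eps$ with $\eps>0$ bounded and $\eps^3n\to\infty$, the largest component has $(1+\oP(1))\theta n$ nodes~\cite{Bol,Luc}. Here $c^*=c(1-\theta)$, and both $\theta$ and $1-c^*$ are of order $\eps$. As $\eps\to0$, $\theta\sim2\eps$ and $1-c^*\sim\eps$.
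\end{enumerate}
Since resistance is at most distance, a graph with $N$ nodes and no path longer than $\ell$ has $T\le N\ell/2$.

\section{Proof of Lemma~\ref{lem:edge} about one edge}

The second statement follows from~\eqref{eq:T} and Rayleigh's principle. For the first, suppose that the graph has $q$ components before the addition. Let $\lambda_i$ and $\lambda_i'$ be the Laplacian eigenvalues before and after, in increasing order. The perturbation has rank one, so $\lambda_i'\le\lambda_{i+1}$. Hence $\sum_{i=q}^n1/\lambda_i'\ge1/\lambda_n'+\sum_{i=q+1}^n1/\lambda_i$, as required.

\section{Proof of Lemma~\ref{lem:trees} about small trees}

In a uniform labelled tree on $k$ nodes, the path between two independent uniform nodes has at least $j$ nodes with probability $(k)_j/k^j$~\cite{MM}. Thus $\tau_k=\frac k2(Q(k)-1)$, where $Q(k)=\sum_{j\ge1}(k)_j/k^j=\sqrt{\pi k/2}+O(1)$. By Jensen's inequality, the second moment of $T$ on such a tree is $O(k^3)$. Stirling's formula gives the estimate of $\alpha_k$, and Lagrange inversion gives
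\[
\sum_{k\ge1}\alpha_k(se^{1-s})^k=\frac12\Big(\log\frac1{1-s}-s\Big),\qquad0\le s<1.
\]
Taking $s=c^*$ shows that $\varphi_K\to\varphi$. As $s\uparrow1$, we have $1-se^{1-s}\sim(1-s)^2/2$. Subtracting the series with coefficients $1/(4k)$ therefore yields $\sum_k(\alpha_k-\frac1{4k})=-\frac12-\frac14\log2$, which identifies $b$.

Let $m_k$ be the expected number of tree components with $k$ nodes. For $k\le K$,
\begin{align}
m_k&=\binom nkk^{k-2}p^{k-1}(1-p)^{kn-k^2/2-3k/2+1}\notag\\
&=n\,\frac{k^{k-2}c^{k-1}e^{-ck}}{k!}\Big(1+O\Big(\frac{|c-1|k^2}n+\frac kn+\frac{k^3}{n^2}\Big)\Big).\label{eq:mk}
\end{align}
In particular, $m_k\le Cnk^{-5/2}$. The expected number of ordered pairs of distinct tree components with $k$ and $l$ nodes is
\[
m_km_l\frac{(n-k)_l}{(n)_l}(1-p)^{-kl}\le m_km_l\exp\Big(kl\Big(\frac{|c-1|}n+\frac C{n^2}\Big)\Big).
\]
Given their node sets, these trees are independent and uniform. Let $f\ge0$ be an isomorphism-invariant function of a tree, and let $\langle f\rangle_k$ be its mean over trees with $k$ nodes. The sum $F$ of $f$ over the tree components with at most $K$ nodes then satisfies
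\begin{equation}\label{eq:var}
\operatorname{Var}F\le\sum_{k\le K}m_k\langle f^2\rangle_k+C\Big(\frac{|c-1|}n+\frac1{n^2}\Big)\Big(\sum_{k\le K}km_k\langle f\rangle_k\Big)^2 .
\end{equation}
For $f=T$, \eqref{eq:mk} gives $\E Y_K/n=\varphi_K(c)+O(\eta)$, and~\eqref{eq:var} gives $\operatorname{Var}(Y_K/n)=O(\eta)$. This proves Lemma~\ref{lem:trees}. We need three more counts of the same kind.

\begin{lemma}\label{lem:counts}
Under the assumptions of Lemma~\ref{lem:trees}, with $\eta_0$ small enough:
\begin{enumerate}
\item[(a)] The expected number of nodes in non-tree components of size at most $K$ is at most $CK$.
\item[(b)] Let $c=1+\eps$ with $0<\eps\le1/2$, and $K=\lfloor\eps^{-2}\rfloor$. The set $V$ of nodes outside tree components of size at most $K$ satisfies $\E|V|\le C\eps n$ and $\operatorname{Var}|V|\le Cn/\eps$.
\item[(c)] Let $c=1$. With probability at least $1-C\eta$, there are at least $anK^{-3/2}$ tree components with size in $[K/2,K]$ and diameter at most $C\sqrt K$.
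\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $k^{k-2}(Ck^{3/2})^s$ connected graphs on $k$ labelled nodes have surplus $s$~\cite[Ch.~5]{Bol}. The expected number of non-tree components of size $k$ is thus at most $m_k\sum_{s\ge1}(Ck^{3/2}/n)^s\le C/k$.

(b) Up to its error term, $km_k/n$ is the probability that a Poisson($c$) tree has $k$ nodes. By~\eqref{eq:mk} and (F1), $\E|V|/n\le\theta+CK^{-1/2}+C\eps^{-2}/n\le C\eps$. For the variance, apply~\eqref{eq:var} with $f$ the number of nodes.

(c) Uniform trees on $k$ nodes have diameter $\OP(\sqrt k)$~\cite{RS}, so the count has mean of order $nK^{-3/2}=1/\eta$. Apply~\eqref{eq:var} to the indicator function and use Chebyshev's inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:uniform} about uniform bounds}

\paragraph{Before the transition}
Put $w=\eps^3n$ and $K=\lfloor\eps^{-2}w^{1/4}\rfloor$. Then $\eta\to0$, $K=o(n^{2/3})$ and $\varphi(1-\eps)-\varphi_K(1-\eps)\to0$. By (F1), the expected number of components of $G_n(1-\eps)$ larger than $K$ is at most $Cw\exp(-aw^{1/4})$. Hence
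\begin{equation}\label{eq:subsize}
\text{with high probability, no component of $G_n(1-\eps)$ has more than $\eps^{-2}w^{1/4}$ nodes.}
\end{equation}
By Lemma~\ref{lem:counts}(a), only $\OP(K)$ nodes then lie outside the trees counted by $Y_K(1-\eps)$. At any time $c\le1-\eps$, these nodes contribute at most $\OP(K)\ell_n(0)=\oP(n)$ to $T_n(c)$. By Lemma~\ref{lem:edge}, the other nodes contribute at most $Y_K(1-\eps)$. Therefore
\[
Y_K(1-\eps)\le T_n(1-\eps)\le\max_{c\le1-\eps}T_n(c)\le Y_K(1-\eps)+\oP(n),
\]
and (a) follows from Lemma~\ref{lem:trees}.

In the rest of this section, $0<\eps\le1/4$. We may assume that $\eps^3n$ exceeds a large constant, since (b) is otherwise trivial. We first find a large set of nodes with small mutual resistances, and then bound the distance from the other nodes to this set.

\paragraph{A well-connected set}
The first step rests on Foster's theorem.

\begin{lemma}\label{lem:foster}
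Let $H$ be an \ER graph with $m$ nodes and edge probability $q=4/m$. With probability $1-O(1/m)$, $H$ has a subgraph of maximum degree at most $80$ in which some node is within resistance $40$ of at least $m/40$ nodes.
\end{lemma}

\begin{proof}
Let $B$ be the event that no such subgraph exists. It is a decreasing event. Let $H^\circ$ keep all nodes of $H$, and those edges whose two ends have degree at most $80$ in $H$. By Markov's inequality, $H^\circ$ has at least $1.8(m-1)$ edges on average. Changing one pair changes this number by at most $161$, so its variance is $O(m)$ by the Efron--Stein inequality. The surplus $s$ of $H^\circ$ is therefore at least $m/2$ with probability $1-O(1/m)$.

Write $R_F(e)$ for the resistance in $F$ between the ends of $e$, possibly infinite. Foster's theorem gives
\[
s=\sum_{e\in H^\circ}\big(1-R_{H^\circ}(e)\big)=\sum_{e\in H^\circ}\frac1{1+R_{H^\circ-e}(e)} .
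\]
Conditionally on containing $e$, $H$ is distributed as $H+e$. Moreover, $(H+e)^\circ-e\subseteq H^\circ$, and if $H+e$ satisfies $B$ then so does $H$. Summing over all pairs $e$,
\[
\E[s\mathbf 1_B]\le q\,\E\Big[\mathbf 1_B\sum_{e}\frac1{1+R_{H^\circ}(e)}\Big]\le\frac4m\cdot\frac m2\Big(\frac m{40}+\frac m{40}\Big)\Pr[B]=\frac m{10}\Pr[B].
\]
On the other hand, $\E[s\mathbf 1_B]\ge\frac m2(\Pr[B]-O(1/m))$. Hence $\Pr[B]=O(1/m)$.
\end{proof}

\begin{lemma}\label{lem:hub}
With probability at least $1-C/(\eps^3n)$, the graph $G_n(1+\eps/2)$ has a set $A$ of at least $a\eps n$ nodes whose pairwise resistances are at most $C/\eps$.
\end{lemma}

\begin{proof}
Take $K=\lceil D/\eps^2\rceil$, with $D$ a large constant. Except with probability $C/(\eps^3n)$, Lemma~\ref{lem:counts}(c) supplies $m=\lceil anK^{-3/2}\rceil$ tree components of $G_n(1)$, which we call blocks. By time $1+\eps/2$, pairs of blocks are joined independently, each with probability at least
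\[
1-\exp(-K^2\eps/8n)\ge1-\exp(-a\sqrt D/8m)\ge4/m .
\]
Apply Lemma~\ref{lem:foster} to the graph of blocks. We obtain at least $m/40$ blocks with pairwise resistances at most $80$ in a subgraph of maximum degree at most $80$. Let $A$ be their union. Then $|A|\ge mK/80\ge a'\eps n$.

Given $u,v\in A$, take a unit flow $I$ of energy at most $80$ between their blocks in this subgraph. Send it along the corresponding edges of $G_n(1+\eps/2)$, and complete it inside each block to a unit flow from $u$ to $v$. A block $z$ has at most $82$ terminals, so the flow uses at most $C\sqrt K$ of its edges. Each of them carries at most $\sum_{e\ni z}|I_e|$, plus $1$ if $z$ contains $u$ or $v$. By Cauchy--Schwarz, the total energy is at most $C\sqrt K(1+\sum_eI_e^2)\le C'/\eps$.
\end{proof}

\paragraph{Distance to this set}
Let $\mathcal A$ be the event in Lemma~\ref{lem:hub}, and choose $A$ as a function of $G_n(1+\eps/2)$. Let $\operatorname{ecc}_c(v)$ be the largest distance from $v$ to a node of its component in $G_n(c)$. On $\mathcal A$, define
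\[
\rho(v)=\max_{1+\eps\le c\le1+2\eps}\min\big(\operatorname{dist}_c(v,A),\operatorname{ecc}_c(v)\big).
\]
Define $\rho^+(v)$ in the same way, with the maximum over all $c\ge1+\eps$. If the component of $v$ meets $A$, the minimum is the distance to $A$. Otherwise, it is the eccentricity. In both cases, for $u,v$ in the same component at a time $c\in[1+\eps,1+2\eps]$,
\begin{equation}\label{eq:Rrho}
R(u,v)\le\rho(u)+\rho(v)+C/\eps .
\end{equation}
The same holds with $\rho^+$ for all $c\ge1+\eps$.

\begin{lemma}\label{lem:rho}
For integers $r\ge1/\eps$,
\[
\Pr[\mathcal A,\ \rho(v)\ge r+2]\le C\eps e^{-a\eps r},\qquad\Pr[\mathcal A,\ \rho^+(v)\ge r+2]\le e^{-a\eps^2r}.
\]
\end{lemma}

\begin{proof}
Call a graph \emph{thin} if some node is at distance exactly $r$ from $v$, and the ball of radius $r$ around $v$ has at most $r/\eps$ nodes. We first bound the probability that $G_n(c)$ is thin for one $c\in[1+\eps,1+2\eps]$, by an argument of Nachmias and Peres~\cite{NP}.

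Let $h=\lceil1/\eps\rceil$, and explore from $v$ level by level. By (F1), level $h$ is nonempty with probability at most $C\eps$. This suffices if $r<8h$. Now let $r\ge8h$. Suppose that a level has at most $8/\eps$ nodes. A binomial branching process reaches generation $h$ with probability at most $\min(C\eps,1-e^{-2})$. So, given the past, the exploration dies within $h$ more levels with probability at least some absolute $\beta>0$. In a thin graph, at least $r/2$ of the levels between $h$ and $r-h$ have at most $8/\eps$ nodes. Select such levels greedily, at least $h$ apart. This gives at least $r/(2h)$ stopping times, and the exploration survives for $h$ levels after each. Hence
\[
\Pr[G_n(c)\text{ is thin}]\le C\eps(1-\beta)^{r/(2h)}\le C\eps e^{-a\eps r}.
\]

Next we let $c$ vary. If $G$ is thin and $G-e$ is not, then $e$ lies on every geodesic of length $r$ from $v$. There are at most $r$ such edges. The expected number of arrivals in $[1+\eps,1+2\eps]$ that make the graph thin is therefore
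\[
\int_{1+\eps}^{1+2\eps}\sum_e\Pr\big[e\in G_n(c),\ G_n(c)\text{ thin},\ G_n(c)-e\text{ not thin}\big]\frac{dc}c\le\eps r\cdot C\eps e^{-a\eps r}.
\]
After adjusting the constants, the graph is thin at some time of the interval with probability at most $C\eps e^{-a\eps r}$.

Suppose now that $\rho(v)\ge r+2$, and let $c$ attain the maximum. The ball of radius $r$ around $v$ at time $c$ reaches distance $r$. It contains no node of $A$ and no neighbor of $A$, so it is also the ball in $G_n(c)-A$. Either $G_n(c)$ is thin, or this ball has more than $r/\eps$ nodes.

For the second case, condition on $G_n(1+\eps/2)$ and on the arrival times of all pairs disjoint from $A$. These determine the first time $\sigma\ge1+\eps$ at which the ball in $G_n(\sigma)-A$ has more than $r/\eps$ nodes. They also determine that ball, which we call $S$. In the second case, $\sigma\le1+2\eps$ and no pair between $S$ and $A$ has arrived by time $1+\eps$. The latter event has conditional probability at most
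\[
(1-\eps/2n)^{|S||A|}\le e^{-a\eps^2|S|}\le e^{-a\eps r}.
\]
If $\sigma\le1+2\eps$, the component of $v$ in $G_n(1+2\eps)$ has more than $\eps^{-2}$ nodes. This has probability at most $C\eps$ by Lemma~\ref{lem:counts}(b), which proves the first inequality.

If $\rho^+(v)\ge r+2$, the ball has more than $r$ nodes at the maximizing time. The same conditioning, with threshold $r$ in place of $r/\eps$, proves the second inequality.
\end{proof}

\paragraph{After the transition}
Summing the first bound of Lemma~\ref{lem:rho} gives, for $x\ge1$,
\begin{equation}\label{eq:tail}
\E\Big[\mathbf 1_{\mathcal A}\sum_v\big(\rho(v)-2x/\eps\big)_+\Big]\le Cne^{-ax}.
\end{equation}
Take $K=\lfloor(2\eps)^{-2}\rfloor$, and let $V$ be the set of Lemma~\ref{lem:counts}(b) at time $1+2\eps$. At earlier times, no edge joins $V$ to its complement, and the complement contributes at most $Y_K(1+2\eps)$ by Lemma~\ref{lem:edge}. On $\mathcal A$, \eqref{eq:T} and~\eqref{eq:Rrho} thus give
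\[
\max_{1+\eps\le c\le1+2\eps}T_n(c)\le Y_K(1+2\eps)+|V|\,\frac{2x+C}\eps+\sum_v\big(\rho(v)-2x/\eps\big)_+ .
\]
Except with probability $C/(\eps^3n)$, the event $\mathcal A$ holds, $|V|\le C\eps n$, and
\[
Y_K(1+2\eps)/n\le1+\sum_{k\le K}\alpha_k\le\tfrac12\log(1/\eps)+C.
\]
By~\eqref{eq:tail}, the last sum in the bound on $T_n$ exceeds $n$ on $\mathcal A$ with probability at most $Ce^{-ax}$. This proves (b). For (c), we may take $\eps\le1/4$. On $\mathcal A$, the maximum is at most $\sum_v(\rho^+(v)+C/\eps)$, which is $\OP(n)$ by Lemma~\ref{lem:rho}.

\section{Proof of Theorem~\ref{thm:profile} about the profile}

For $c<1$, the theorem follows from Lemma~\ref{lem:uniform}(a), since $\varphi(c)=\frac12\log\frac1{|c-1|}-\frac12+o(1)$ as $c\to1$ from either side. Let $c=1+\eps$, where $\eps=\eps_n>0$ converges to a finite limit and $\eps^3n\to\infty$. Constants may depend on this limit. Let $\cC_1$ be the largest component, with ties broken at random.

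\paragraph{The other components}
Given the node set of $\cC_1$, the rest is an \ER graph on $n'=n-|\cC_1|$ nodes, conditioned on $\cC_1$ being the largest component. By (F3), $c'=n'p$ satisfies $1-c'=(1+\oP(1))(1-c^*)$. By~\eqref{eq:subsize}, the conditioning event has probability tending to $1$. Lemma~\ref{lem:uniform}(a) shows that the rest contributes $n'\varphi(c')+\oP(n)=n\varphi(c)+\oP(n)$. The mean size of the component of a given node in the unconditioned graph is at most $1/(1-c')$, so we also have
\begin{equation}\label{eq:susc}
\sum_{\cC\ne\cC_1}|\cC|^2=\OP(n/\eps).
\end{equation}

It remains to evaluate $T(\cC_1)$. By~\eqref{eq:Rrho}, \eqref{eq:tail} and (F3), for every $t>0$,
\begin{equation}\label{eq:ui}
\lim_{x\to\infty}\limsup_{n\to\infty}\Pr\Big[\frac1{|\cC_1|^2}\sum_{u,v\in\cC_1}\big(\eps R(u,v)-x\big)_+>t\Big]=0 .
\end{equation}
If $\eps$ has a positive limit, use instead $\rho^+$ with a smaller fixed value of $\eps$. In particular, $T(\cC_1)=\OP(n)$.

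\paragraph{The branching process}
Condition the Poisson($c$) tree on survival. The nodes with infinitely many descendants form a Galton--Watson tree, in which a node has one child with probability $c^*$ and otherwise at least two. Splitting a unit flow equally between two children at each branching gives $\E R_c\le2/(1-c^*)\le C/\eps$.

Mark the nodes at depth $r$ that have infinitely many descendants. Let $R^{(r)}$ be the resistance from the root to the marked nodes. Let $\omega$ be the vector of exit currents at these nodes, for a unit current from the root. Currents only split, so the energy dissipated in one level is nonincreasing with the depth. Hence
\begin{equation}\label{eq:omega}
\|\omega\|^2\le R^{(r)}/r .
\end{equation}
Continue this flow to infinity through the independent subtrees of the marked nodes. We get $R^{(r)}\le R_c$ and
\begin{equation}\label{eq:trunc}
\eps\,\E\big[R_c-R^{(r)}\big]\le\eps(\E R_c)^2/r\le C/M\qquad\text{for }r=\lceil M/\eps\rceil .
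\end{equation}
Suppose that $\eps\to0$. A node of the surviving tree has two children with probability $(1+o(1))\eps$, and more with probability $O(\eps^2)$. With edges of length $\eps$, this tree converges to the Yule tree up to any fixed height $M$. Since $\eps R^{(r)}\le M+\eps$, \eqref{eq:trunc} shows that $\eps R_c\to R_{\mathrm Y}$ in distribution, with convergence of the means. In particular, $\theta\,\E R_c\to J$. Whether or not $\eps\to0$, the variables $\eps R_c$ are uniformly integrable.

\paragraph{Exploration from four nodes}
We claim that the resistance between two uniform nodes of $\cC_1$ is close in law to a sum of two independent copies of $R_c$, and that two such pairs are nearly independent. Four given nodes lie in $\cC_1$ with probability about $\theta^4$, so errors have to be small on that scale.

Fix $M,D\ge1$, and let $r=\lceil M/\eps\rceil$. A \emph{pattern} is a labelled forest of four trees of height $r$, rooted at the nodes $1,2,3,4$, with $k\le D/\eps^2$ nodes in all, of which $m\le D/\eps$ are at depth $r$. These $m$ nodes form the boundary, and the other $i=k-m$ form the interior. A pattern \emph{occurs} if the edges of $G_n(c)$ that meet its interior are exactly its own edges. At most one pattern occurs.

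A shape with $g$ root-fixing automorphisms has $(n-4)_{k-4}/g$ labellings. Each occurs with probability $p^{k-4}(1-p)^{in-i^2/2+O(k)}$. The shape therefore occurs with probability
\[
\frac{c^{k-4}e^{-ci}}g\,\exp\Big(\frac{ci^2-k^2}{2n}+O\Big(\frac kn+\frac{k^3}{n^2}\Big)\Big).
\]
The first factor is the probability that four independent Poisson($c$) trees have this shape up to depth $r$. The second is $1+o(1)$ uniformly, because $|ci^2-k^2|\le\eps k^2+2km=O(\eps^{-3})=o(n)$.

Given the pattern, the graph $G'$ outside the interior is an \ER graph on $n-i$ nodes, with $(n-i)p=1+(1+o(1))\eps$. By symmetry, we may regard the boundary as a uniform sample of $m$ distinct nodes of $G'$. Let $\cC'$ be the largest component of $G'$, and mark the boundary nodes that lie in $\cC'$. Uniformly over patterns, the following hold with conditional probability $1-o(1)$.
\begin{enumerate}
\item[(i)] We have $|\cC'|=(1+o(1))\theta n$, by (F3).
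\item[(ii)] The marks agree, in a suitable coupling, with independent Bernoulli($\theta$) marks. This follows from (i), since $m^2=o(n)$ and $m\theta=O(1)$.
\item[(iii)] The unmarked boundary nodes lie in distinct components of $G'$, of total size $o(\eps n)$. Indeed, given $G'$, \eqref{eq:susc} bounds the expected number of coincidences by $\OP(m^2/\eps n)=\oP(1)$, and the expected total size by $\OP(m/\eps)=\oP(\eps n)$.
\end{enumerate}
Independent Bernoulli($\theta$) marks are exactly the survival marks of the branching process. Suppose that (i)--(iii) hold and that each tree has a mark. Then the four roots lie in $\cC_1$, and $|\cC_1|=(1+o(1))\theta n$.

Let $R_j^{(r)}$ and $\omega_j$ be the resistance and the exit currents of the $j$th marked tree. Contracting $\cC'$ gives a lower bound on $R(1,2)$. Routing the exit currents through $\cC'$ gives an upper bound. With $\omega=\omega_1-\omega_2$ and $\bfL'$ the Laplacian of $\cC'$, these read
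\[
0\le R(1,2)-R_1^{(r)}-R_2^{(r)}\le\omega^\top\bfL'^\dagger\omega .
\]
Given $G'$ and the marks, the marked nodes are a uniform sample of distinct nodes of $\cC'$. The entries of $\omega$ sum to zero, as do the rows of $\bfL'^\dagger$. The right-hand side therefore has conditional mean
\begin{equation}\label{eq:exch}
\|\omega\|^2\,\frac{T(\cC')}{|\cC'|-1}\le\frac{R_1^{(r)}+R_2^{(r)}}r\cdot\frac{T(\cC')}{|\cC'|-1},
\end{equation}
by~\eqref{eq:omega}. The same applies to $R(3,4)$.

We now collect the errors. By (F1), four Poisson($c$) trees all reach depth $r$ with probability at most $C\theta^4$, where $C$ does not depend on $M$ or $D$. This leads to four bounds.
\begin{itemize}
\item The failures of (i)--(iii) have total probability $o(\theta^4)$.
\item Since $T(\cC')=\OP(n)$, the event $T(\cC')>yn$ costs at most $(\delta_y+o(1))\theta^4$, where $\delta_y\to0$ as $y\to\infty$, independently of $M$ and $D$.
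\item Outside these events, \eqref{eq:exch} and Markov's inequality show that $\eps\,\omega^\top\bfL'^\dagger\omega>t$ costs at most $(Cy/(Mt)+o(1))\theta^4$.
\item Given survival, each generation up to $r$ has mean size at most $c^r/\theta=O_M(1/\eps)$. The restrictions on $k$ and $m$ thus exclude probability $O_M(\theta^4/D)$ for four surviving trees.
\end{itemize}

Finally, choose $U_1,\dots,U_4$ independently and uniformly in $\cC_1$. By symmetry, this multiplies the probabilities of the configurations above by $(n)_4|\cC_1|^{-4}=(1+o(1))\theta^{-4}$. That is the factor which conditions the four trees on survival. Let $n$, $D$, $M$ and $y$ tend to infinity, in this order, and use~\eqref{eq:trunc}. We find that the L\'evy--Prokhorov distance between the laws of
\[
\big(\eps R(U_1,U_2),\ \eps R(U_3,U_4)\big)\qquad\text{and}\qquad\big(\eps(R_{c,1}+R_{c,2}),\ \eps(R_{c,3}+R_{c,4})\big)
\]
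tends to zero, where the $R_{c,j}$ are independent copies of $R_c$. Computing two moments gives, for each $x$,
\[
\frac1{|\cC_1|^2}\sum_{u,v\in\cC_1}\min\big(\eps R(u,v),x\big)=\E\min\big(\eps(R_{c,1}+R_{c,2}),x\big)+\oP(1).
\]
The truncation is removed by~\eqref{eq:ui} and the uniform integrability of $\eps R_c$. By~\eqref{eq:T} and (F3), $T(\cC_1)/n=\theta\,\E R_c+\oP(1)$. This proves both formulas.

\paragraph{Bounds on $J$}
Let $R_1,R_2,R_3$ be independent copies of $R_{\mathrm Y}$, and let $S=(1/R_1+1/R_2)^{-1}$. Then $R_{\mathrm Y}$ is distributed as $S$ plus an independent exponential variable of mean $1$. Almost surely $S<(R_1+R_2)/4$, so $\E R_{\mathrm Y}<2$.

Integration by parts gives $\E f(R_1)-\E f'(R_1)=\E f(S)$ for smooth $f$ with $f$ and $f'$ bounded. Apply this, conditionally on $R_3$, to $f(x)=x/(x+R_3)$. By symmetry,
\[
\E f(R_1)=\frac12,\qquad\E f'(R_1)=\frac12\,\E\frac1{R_1+R_3},\qquad\E f(S)=\E\frac{R_3^{-1}}{R_1^{-1}+R_2^{-1}+R_3^{-1}}=\frac13 .
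\]
Hence $\E(R_1+R_3)^{-1}=1/3$, and Jensen's inequality gives $J>3$.

\section{Proof of Theorem~\ref{thm:window} about the window}

We use Rossignol's convergence theorem for the coalescent~\cite[Sec.~3]{Ros} in the following form. For fixed $\lambda_1,\dots,\lambda_q$ and $\delta>0$, the finite collections of rescaled components of mass greater than $\delta$ at the times $1+\lambda_jn^{-1/3}$ converge jointly in distribution to those of the $\mathcal G_{\lambda_j}$. The topology is that of Gromov--Hausdorff--Prokhorov (GHP). Almost surely, no limit component has mass exactly $\delta$~\cite{JS}. The exponential clocks of~\cite{Ros} change $\lambda$ by $O(1/n)$, and with high probability no edge arrives during such a shift.

Resistance is not continuous for the GHP topology, but it is when the surplus stays bounded. See~\cite{Cro,Nod} for related results on the largest critical component.

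\begin{lemma}\label{lem:cont}
Let $X_n$ be finite connected metric graphs with bounded surplus, equipped with finite measures $\mu_n$. If they converge in the GHP topology to a component $(X,\mu)$ of $\mathcal G_\lambda$, then $T(X_n)\to T(X)$.
\end{lemma}

\begin{proof}
Embed the spaces in one compact space, so that $X_n\to X$ in the Hausdorff sense and $\mu_n\to\mu$ weakly. Resistances are bounded by diameters. It is thus enough to show that $R_{X_n}(u_n,v_n)\to R_X(u,v)$ whenever $u_n\to u$ and $v_n\to v$.

Let $\Gamma_n$ be the smallest connected subgraph of $X_n$ that contains $u_n$, $v_n$ and all cycles. After suppressing the other nodes of degree two, it has a bounded number of edges, of bounded length. The rest of $X_n$ consists of trees attached to $\Gamma_n$. The map $\pi_n$ that collapses these trees is $1$-Lipschitz, and
\begin{equation}\label{eq:proj}
d(x,y)=d(x,\pi_nx)+d(\pi_nx,\pi_ny)+d(\pi_ny,y)\qquad\text{if }\pi_nx\ne\pi_ny .
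\end{equation}
From any subsequence, extract one along which $\Gamma_n$ has a fixed shape and convergent edge lengths. By the Arzel\`a--Ascoli theorem, we may also assume that the limiting metric graph $\Gamma$ embeds isometrically in $X$, and that $\pi_n$ converges to a retraction $\pi:X\to\Gamma$. This retraction satisfies~\eqref{eq:proj}.

By Thomson's principle, effective resistance is a continuous function of the edge lengths, zero lengths included. So $R_{X_n}(u_n,v_n)=R_{\Gamma_n}(u_n,v_n)\to R_\Gamma(u,v)$. By~\eqref{eq:proj}, $\pi$ is locally constant on $X\setminus\Gamma$. A path that leaves $\Gamma$ must therefore come back at the same point. All injective paths from $u$ to $v$ lie in $\Gamma$, and $R_X(u,v)=R_\Gamma(u,v)$.
\end{proof}

Let $K=\lfloor\delta n^{2/3}\rfloor$ and
\[
Z_n^\delta(\lambda)=b+\frac14\log\delta+\frac1n\sum_{|\cC|>K}T(\cC).
\]
The value of $T$ on a rescaled component is $T(\cC)/n$, and the surpluses are tight by (F2). By Skorokhod's representation along subsequences and Lemma~\ref{lem:cont}, the variables $Z_n^\delta(\lambda)$ converge in distribution to their analogues $Z^\delta(\lambda)$ for $\mathcal G_\lambda$. The convergence is joint over finitely many pairs $(\delta,\lambda)$.

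For $c=1+\lambda n^{-1/3}$, we have $\eta\le\delta^{3/2}+|\lambda|\delta^2$ and $1-(ce^{1-c})^k=O(k\lambda^2n^{-2/3})$. Lemma~\ref{lem:trees} gives
\[
\varphi_K(c)=\tfrac16\log n+\tfrac14\log\delta+b+O(\lambda^2\delta)+o(1),
\]
and shows that $Y_K/n$ is within $O(\sqrt\eta)$ of this value in $L^2$. By Lemma~\ref{lem:counts}(a), the non-tree components of size at most $K$ have $O(\delta n^{2/3})$ nodes on average. They contribute at most that number of nodes times $\ell_n(\lambda)=\OP(n^{1/3})$. Consequently, for every $t>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pr\big[|Z_n(\lambda)-Z_n^\delta(\lambda)|>t\big]=0 .
\]
Together with the joint convergence for two values of $\delta$, this shows that $Z^\delta(\lambda)$ is Cauchy in probability as $\delta\downarrow0$. Call its limit $Z(\lambda)$. The same estimate transfers the finite-dimensional convergence from $Z_n^\delta$ to $Z_n$.

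\section{Proof of Theorem~\ref{thm:peak} about the peak}

\paragraph{Outside the window}
We first show that, for every $x\in\mathbb R$,
\begin{equation}\label{eq:outside}
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\Pr\Big[\sup_{|\lambda|\ge\Lambda}Z_n(\lambda)>x\Big]=0 .
\end{equation}
For any $\Lambda_n\to\infty$ with $\Lambda_n\le n^{1/3}/2$, Lemma~\ref{lem:uniform}(a) gives $\sup_{\lambda\le-\Lambda_n}Z_n(\lambda)\le-\frac12\log\Lambda_n+\OP(1)$. A diagonal argument settles the case of negative $\lambda$.

For positive $\lambda$, apply Lemma~\ref{lem:uniform}(b) to each $\eps_j=2^j\Lambda n^{-1/3}\le1/4$, $j\ge0$. Choose its parameter $x_j$ so that $Cx_j=\frac14\log(2^j\Lambda)$. On the $j$th interval, we obtain $Z_n\le-\frac14\log(2^j\Lambda)$, except with probability $C(2^j\Lambda)^{-a}$. These probabilities sum to $O(\Lambda^{-a})$. The remaining times satisfy $c\ge5/4$, and there $Z_n\le-\frac16\log n+\OP(1)$ by Lemma~\ref{lem:uniform}(c). This proves~\eqref{eq:outside}.

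Since $Z_n(0)$ is tight, \eqref{eq:outside} places all maximizers at $c=1+\OP(n^{-1/3})$.

\paragraph{Inside the window}
We show that $Z_n$ cannot fall quickly, so that its maximum is seen on a fixed grid. Define
\[
W_n(\lambda)=n^{-7/3}\,\ell_n(\lambda)\sum_\cC|\cC|^3 .
\]
This process is adapted and nondecreasing, and it is tight at each $\lambda$ by (F2). By Lemma~\ref{lem:edge}, $Z_n$ decreases only when an edge arrives inside a component $\cC$. It then decreases by at most $T(\cC)/n\le|\cC|\ell_n/(2n)$. Each absent pair arrives at rate at most $2n^{-4/3}$ per unit of $\lambda$. The compensator of the sum of the downward jumps of $Z_n$ therefore has density at most $W_n$.

Fix an integer $\Lambda\ge1$, a rational $h\in(0,1)$, and $t,y>0$. Let $\sigma$ be the first $\lambda\in[-\Lambda,\Lambda]$ with $Z_n(\lambda)>x$, if there is one. Stop the process when $W_n$ exceeds $y$. The downward jumps of the stopped process in $(\sigma,\sigma+h]$ have expected sum at most $yh$. If their sum is at most $t$, then $Z_n\ge x-t$ at the next point of the grid $\mathcal H=h\mathbb Z\cap[-\Lambda,\Lambda+1]$. Hence
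\begin{equation}\label{eq:grid}
\Pr\Big[\sup_{|\lambda|\le\Lambda}Z_n(\lambda)>x\Big]\le\Pr\Big[\max_{\lambda\in\mathcal H}Z_n(\lambda)\ge x-t\Big]+\Pr[W_n(\Lambda+1)>y]+\frac{yh}t .
\end{equation}
Write $Z_n^*=\sup_\lambda Z_n(\lambda)$. Choose $\Lambda$ large, then $y$ large, then $h$ small. By~\eqref{eq:outside}, \eqref{eq:grid} and Theorem~\ref{thm:window}, the sequence $Z_n^*$ is tight, and
\[
\limsup_n\Pr[Z_n^*>x]\le\Pr[Z^*\ge x-t]\qquad\text{for every }t>0 .
\]
Conversely, Theorem~\ref{thm:window} applied to finite sets of rationals gives $\liminf_n\Pr[Z_n^*>x]\ge\Pr[Z^*>x]$. Thus $Z^*$ is almost surely finite, and $Z_n^*\to Z^*$ in distribution.

\paragraph{The limit is unbounded}
Fix $\delta$ small, and let $K=\lfloor\delta n^{2/3}\rfloor$. By Lemma~\ref{lem:counts}(c), with probability at least $1/2$, $G_n(1)$ has a tree component of size in $[K/2,K]$. Let $\cC$ be the one with the smallest label. By (F2), $T(\cC)=\OP(n)$. So for some $y$, with probability at least $1/4$, $\cC$ exists and $Z_n(0)-T(\cC)/n\ge-y$.

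Given its node set and the rest of the graph, $\cC$ is a uniform tree. For a uniform tree on $k$ nodes, $kT$ is the Wiener index. Janson~\cite{Jan} showed that $k^{-3/2}T$ then converges in distribution to a positive multiple of
\[
\iint_{0<s<t<1}\Big(e(s)+e(t)-2\min_{[s,t]}e\Big)\,ds\,dt,
\]
where $e$ is a Brownian excursion. This functional is continuous and homogeneous, and the excursion has full support among nonnegative continuous functions vanishing at $0$ and $1$. The limit is therefore unbounded. It follows that $\liminf_n\Pr[Z_n(0)\ge x+1]>0$ for every $x$. Hence $\Pr[Z^*>x]\ge\Pr[Z(0)\ge x+1]>0$, which completes the proof.

\end{document}
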